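# Worst-Case Sample Complexity of Probabilistic Client Sampling for Non-Convex Wireless Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Client sampling rules for wireless Federated Learning (FL) are usually designed by minimizing the variance term in a bound on the training error. In this work, we ask what such rules do to the test error. We determine how many clients, each holding one independent draw of data, are needed in the worst case to reduce the population gradient norm to $\epsilon$. We consider smooth non-convex losses with bounded gradients in unrestricted dimension, equal data ratios, one local step, and an optimally tuned constant learning rate and number of rounds. With a fixed expected number of uploads per round, uniform sampling needs $\Theta(\epsilon^{-5})$ clients, whereas variance-optimal sampling by exact gradient norms needs $\tilde\Theta(\epsilon^{-8})$. Up to logarithms, no unbiased Bernoulli rule of comparable variance needs more. The cause is the threshold that enforces the upload budget, which carries the data of unsampled clients into the model. The joint sampling and power allocation algorithm PCSPA suffers the same loss over identical static channels. We replace its threshold by an auction price. For a budget of $m\ge2$ uploads, the new algorithm never exceeds the budget, meets the long-term power constraints, and is within a factor $1+O(m^{-1/2})$ of the per-round optimum in expectation. Over static or Rayleigh channels, with $m\le\epsilon^{-2}$, it needs only $O(\epsilon^{-5})$ clients.**

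## I. Introduction

In cross-device Federated Learning (FL), a server trains a model on data held by many devices, of which only a few can upload in each round [1]. Over a wireless uplink, the devices differ both in the usefulness of their updates and in the cost of sending them. The choice of clients is therefore a central design problem.

A common solution is to sample each client with some probability and to reweight its update so that the aggregate is unbiased. The variance is smallest when the probabilities are proportional to the gradient norms [2], [3]. Communication time was added to such designs in [4] and [5]. Xu, Liang, Boudreau, and Sokun [6] combined per-round gradient norms, power allocation, and a limit on the expected number of sampled clients within Lyapunov optimization [7]. Their algorithm, PCSPA, is built on a convergence bound for non-convex losses. However, these analyses concern the training loss, while a trained model is judged on new data.

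Less is known about new data. The stability bounds of [8] were extended to adaptive sampling in [9], but for non-convex losses they use learning rates that decay like $1/t$. The closest work is by Lei [10], who showed that uniformly sampled stochastic gradient descent (SGD) reaches population gradient norm $\epsilon$ with $O(\epsilon^{-6})$ samples in any dimension. However, that analysis requires the output to be determined by the sampled examples. This fails under gradient-norm sampling, where every client influences every round.

To close this gap, we study the worst-case population gradient norm for smooth losses with bounded gradients, equal data ratios, one local step, and a constant learning rate. Let $m\le\epsilon^{-2}$ be the upload budget per round. We make three contributions:

- We derive dimension-free test error bounds for adaptive sampling. Uniform sampling needs $O(\epsilon^{-5})$ clients, which improves the exponent in [10]. Every unbiased Bernoulli rule with variance $O(1/m)$ needs $O(\epsilon^{-8})$.
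- We prove lower bounds for every learning rate up to the inverse smoothness and every number of rounds. Uniform sampling needs $\Theta(\epsilon^{-5})$ clients. Variance-optimal sampling needs $\tilde\Theta(\epsilon^{-8}/m)$ with exact norm reports, and $\tilde\Theta(\epsilon^{-5}+\epsilon^{-6}/m)$ with reports of $\Theta(\log(1/\epsilon))$ bits. These lower bounds also hold for PCSPA over identical static channels.
- We replace the Lagrange multiplier in PCSPA by the highest losing bid of an auction. For $m\ge2$ and static or Rayleigh channels, this restores $O(\epsilon^{-5})$ while still using the gradient norms, the channels, and the power queues.

Several ingredients come from elsewhere. The upper bounds combine sample compression [11], description length [12], and the half-sampling argument of Clarkson and Shor [13]. The lower bounds follow work that makes gradient methods overfit or memorize data [14], [15] and that reads data from low-order digits [16]. Their majority vote is a version of the attack in [17]. The auction extends priority sampling [18], whose variance is known to be nearly optimal [19], to unequal upload costs.

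Section II gives the model and the upper bounds, and Section III the lower bounds. Section IV presents the auction algorithm. Section V compares the resulting sample complexities, and Section VI concludes.

## II. Test Error of FL with Probabilistic Sampling

### A. Model and Sampling Rules

There are $N\ge3$ clients. Client $n$ holds a data set $z_n$ and has local loss $f_n(w)=\ell_n(w;z_n)$. The $z_n$ are independent but need not be identically distributed, so $N$ is the sample size. The training loss is $f=\frac1N\sum_nf_n$, and the population loss is $F=\mathbb Ef$. The dimension of $w$ is arbitrary, and $w_0=0$. The following hold for all values of the data.

**Assumption 1** (Smoothness). *Each $\nabla f_n$ is $1$-Lipschitz.*

**Assumption 2** (Bounded gradients). *$\|\nabla f_n(w)\|\le1$ for all $n$ and $w$.*

**Assumption 3** (Bounded initial gap). *$f(w_0)-\inf f\le1$.*

**Remark 1.** *These imply the assumptions of [6], with the constants normalized to one. Assumption 3 passes to $F$ by taking expectations.*

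In round $t$, every client computes $g_t^n=\nabla f_n(w_t)$. With learning rate $\eta\in(0,1]$, the server sets

$$w_{t+1}=w_t-\eta\hat g_t,\qquad \hat g_t=\frac1N\sum_nW_t^ng_t^n. \tag{1}$$

Let $U_t^n$ be independent uniform variables on $(0,1)$, and let $m\in[N]$. In a *Bernoulli rule*, the upload indicator is $a_t^n=\mathbf 1\{U_t^n<q_t^n\}$ and the weight is $W_t^n=a_t^n/q_t^n$, with $0/0=0$. The probabilities may depend on all data, the channels, and the past. They are positive whenever $g_t^n\neq0$, and they satisfy

$$\sum_nq_t^n\le m. \tag{2}$$

The *test error* and the *generalization gap* are

$$\mathcal E=\frac1T\sum_{t<T}\mathbb E\|\nabla F(w_t)\|^2,\qquad \Gamma=\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)-\nabla F(w_t)\|^2. \tag{3}$$

The training error $\mathcal E_{\rm tr}$, which is the quantity bounded in [6], is $\mathcal E$ with $f$ in place of $F$. The average variance is $\sigma^2=\frac1T\sum_{t<T}\mathbb E\|\hat g_t-\nabla f(w_t)\|^2$.

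Each client reports $G_t^n$, which is $\|g_t^n\|$ rounded up to a multiple of $2^{-B}$. Exact reports correspond to $B=\infty$. All other arithmetic is exact. We study three rules.

- **Uniform sampling** uses $q_t^n=m/N$.
- **Variance-optimal sampling** [3], denoted $\mathrm{OPT}_B$, minimizes $\sum_n(G_t^n)^2/q_t^n$ subject to (2). Its solution is
$$q_t^n=\min\{1,G_t^n/r_t\}, \tag{4}$$
where the *threshold* $r_t\in[0,N/m]$ is the smallest value satisfying (2).
- **PCSPA** [6] also allocates power. Let $\tau_t^n(P)$ be the upload time at power $P$, that is, the model size divided by the Shannon rate. The channels are independent of the data and of the $U_t^n$. Given $V,\lambda>0$ and virtual queues $Z_n(t)$ starting at zero, let
$$c_t^n=\min_{0\le P\le P_{\max}}\{V\lambda\tau_t^n(P)+Z_n(t)P\},\qquad A_t^n=V(G_t^n)^2/N, \tag{5}$$
and let $P_t^n$ be the minimizer. Up to an additive constant, the per-round problem of [6] is
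$$J_t^*=\min_{q\in[0,1]^N,\ \sum_nq_n\le m}\ \sum_n\Big(\frac{A_t^n}{q_n}+c_t^nq_n\Big). \tag{6}$$
It is solved by
$$q_t^n(\nu)=\min\Big\{1,\sqrt{A_t^n/(c_t^n+\nu)}\Big\} \tag{7}$$
at the smallest $\nu\ge0$ satisfying (2). With power budget $\bar P>0$, the queues evolve as $Z_n(t+1)=[Z_n(t)+P_t^nq_t^n-\bar P]_+$.

The first two rules have $\sigma^2\le1/m$. We write $\Lambda=\ln N$. Unindexed $c$ and $C$ denote positive universal constants whose values may change.

### B. Convergence Bound

**Theorem 1.** *Under Assumptions 1–3, if $\hat g_t$ is conditionally unbiased for $\nabla f(w_t)$, then*

$$\mathcal E_{\rm tr}\le\frac2{\eta T}+\eta\sigma^2,\qquad \mathcal E\le\frac2{\eta T}+\eta\sigma^2+\Gamma. \tag{8}$$

*Moreover:*

*(a) Uniform sampling has $\Gamma\le C[(mT/N)^2+1/N]$.*

*(b) $\mathrm{OPT}_B$ has $\Gamma\le C\min\{(mT/N)^2+T(B+\Lambda)/N,\ T(\eta T+m\Lambda)/N\}$.*

*(c) Every Bernoulli rule has $\Gamma\le C\,mT(\eta T+\Lambda)/N$.*

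The proof uses one lemma. Let $\zeta_n=(z_n,(U_t^n)_t)$. A *local map* assigns to each $R\subseteq[N]$ a set $I(R)\subseteq R$ and a point $w(R)$, both determined by $(\zeta_n)_{n\in R}$. We require $w(R)=w(I(R))$ and, for all $S\subseteq R$,

$$I(R)=S\iff I(S)=S\ \text{ and }\ I(S\cup\{n\})=S\ \text{ for all }n\in R\setminus S. \tag{9}$$

A point computed from the data of a fixed set $S_0$ gives a local map, with $I(R)=R\cap S_0$ and with $w(R)=0$ unless $S_0\subseteq R$.

Training runs give further examples. Run $t$ rounds with only the clients in $R$ present. Let $w(R)=w_t$, and let $I(R)$ be the clients that have been *exposed*, in any sense with these two properties:

- (i) Removing clients that are not exposed before a given round changes nothing before that round.
- (ii) A client exposed in a round is still exposed if other clients are removed at the start of that round.

The forward implication in (9) follows from (i). For the converse, suppose the run on $R$ exposes a client outside $S$, and let $n$ be an earliest one. By (i) and (ii), the run on $S\cup\{n\}$ also exposes $n$, a contradiction. Hence $I(R)\subseteq S$, and (i) gives $I(R)=I(S)=S$.

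**Lemma 1.** *Let $(I_j,w^j)$ be a countable family of local maps, evaluated at $R=[N]$, with lengths $L_j$ satisfying $\sum_je^{-L_j}\le1$. For any random index $j$,*

$$\mathbb E\|\nabla f(w^j)-\nabla F(w^j)\|^2\le C\,\mathbb E\Big[\frac{|I_j|^2}{N^2}+\frac{1+L_j}N\Big]. \tag{10}$$

*Proof.* Consider one local map. For fixed $S$ and $n\notin S$, let $\pi_n=\Pr\{I(S\cup\{n\})\ne S\mid\zeta_S\}$. Let $R$ be an independent uniformly random subset of $[N]$. By (9),

$$\Pr\{I([N])=S\mid\zeta_S\}=\mathbf 1\{I(S)=S\}\prod_{n\notin S}(1-\pi_n),$$
$$\Pr\{I(R)=S\mid\zeta_S\}=\mathbf 1\{I(S)=S\}\,2^{-|S|}\prod_{n\notin S}(1-\pi_n/2).$$

Write $I=I([N])$, and let $\Pi=\sum_{n\notin S}\pi_n$ evaluated at $S=I$. Since $1-\pi/2\ge e^{\pi/2}(1-\pi)$, taking expectations and summing over $S$ gives $\mathbb E[2^{-|I|}e^{\Pi/2}]\le1$. Thus $\Pi\le2|I|\ln2+2s$ except with probability $e^{-s}$.

Now condition on $I$ and $\zeta_I$, which fixes $w$. By (9), the remaining $\zeta_n$ are independent, each conditioned on an event of probability $1-\pi_n$. This conditioning moves the mean of $\nabla f_n(w)$ by at most $2\pi_n$.

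A sum of at most $N$ independent centered vectors of norm at most $2$ has norm above $\sqrt{8Ns}$ with probability at most $2e^{-s}$ [20, Theorem 3.5]. Outside this event, $N\|\nabla f(w)-\nabla F(w)\|\le2|I|+2\Pi+\sqrt{8Ns}$. Therefore, except with probability $3e^{-s}$,

$$\|\nabla f(w)-\nabla F(w)\|\le5|I|/N+7\sqrt{s/N},$$

where the case $s>N$ is trivial. Apply this to each map $j$ with $s+L_j$ in place of $s$, take a union bound, square, and integrate over $s$. □

*Proof of Theorem 1.* Let $\sigma_t^2$ be the conditional variance of $\hat g_t$. By smoothness and $\eta\le1$, the conditional mean of $F(w_{t+1})-F(w_t)$ is at most

$$-\eta\langle\nabla F,\nabla f\rangle+\tfrac{\eta^2}2(\|\nabla f\|^2+\sigma_t^2)\le-\tfrac\eta2\|\nabla F\|^2+\tfrac\eta2\|\nabla f-\nabla F\|^2+\tfrac{\eta^2}2\sigma_t^2,$$

with gradients evaluated at $w_t$. Summing gives the second bound in (8). The same computation with $f$ in place of $F$ gives the first.

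We bound $\Gamma$ by applying Lemma 1 for each $t$. Since $\Gamma\le4$, we may assume $T\le N$. Define

$$K_t=\sum_na_t^n,\quad H_t=\frac\eta N\sum_nW_t^n,\quad K=\sum_tK_t,\quad H=\sum_tH_t.$$

The conditional means of $K_t$, $H_t$, $K_t^2$, and $K_tH_t$ are at most $m$, $\eta$, $m^2+m$, and $\eta(m+1)$. Hence

$$\mathbb EK\le mT,\quad\mathbb EH\le\eta T,\quad\mathbb EK^2\le2(mT)^2,\quad\mathbb E[KH]\le2m\eta T^2. \tag{11}$$

*(a)* Call a client exposed when it uploads. Then (i) and (ii) hold and $|I|\le K$, so Lemma 1 applies to a single map.

*(c)* Let $h=\lceil H\rceil$ and $\delta=e^{-3h}N^{-3}$. Describe the run by $h$, $K$, the $K$ upload pairs $(t,n)$, and their coefficients $\eta W_t^n/N$ rounded down to multiples of $\delta$. A prefix code for this description has length at most $C(K+1)(H+\Lambda)$.

Replaying (1) with the rounded coefficients uses only the data of the listed clients, so each description defines a local map. The replay error obeys $e_{t+1}\le(1+H_t)e_t+K_t\delta$, whence $e_t\le e^HK\delta\le1/N$. Since $\nabla f-\nabla F$ is $2$-Lipschitz, (10) and (11) give (c).

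*(b)* For finite $B$, each threshold is zero or has the form $2^{-B}i/j$ with integers $i\le N2^B$ and $j\le m$. Each fixed sequence of such thresholds in (4) defines a local map, as in (a). The actual run is one of these, and naming it takes length $CT(B+\Lambda)$. This proves the first bound.

For the second bound, define $h$ and $\delta$ as above. If $2^{-B}>\delta$, use the map just described. Then $B\le C(H+\Lambda)$ and $|I|^2/N^2\le K/N$.

Otherwise, describe $h$, $K$, the upload pairs, and the thresholds rounded down to multiples of $\delta$. This takes length $C[K\Lambda+T(H+\Lambda)]$. A true weighted update is $Wg=\max\{G,r\}\,g/G$. Replay it as $\max\{G',r'\}\,g'/G'$, where $g'$ is the gradient at the replayed point, $G'=\|g'\|$, and $r'$ is the rounded threshold. We have

$$\|g/G-g'/G'\|\le(\|g-g'\|+|G-G'|)/G,\qquad |G-G'|\le e_t+\delta.$$

The two updates thus differ by at most $W(2e_t+\delta)+e_t+2\delta\le3W(e_t+\delta)$. Consequently $e_{t+1}+\delta\le(1+3H_t)(e_t+\delta)$, and $e_t\le N^{-3}$. Applying (10) and (11) to the union of the two families completes the proof. □

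## III. Overfitting Through the Sampling Threshold

Let $\mathcal E^{\rm wc}$ be the supremum of $\mathcal E$ over all instances satisfying Assumptions 1–3, for a given rule and given $N$, $m$, $\eta$, and $T$.

**Theorem 2.** *Let $N\ge Cm$ be even, $\eta\le1$, and $T\ge1$. Uniform sampling satisfies*

$$\mathcal E^{\rm wc}\ge c\min\Big\{\frac1\Lambda,\ \frac1{\eta T}+\frac\eta m+\Big(\frac{mT}N\Big)^2\Big\}. \tag{12}$$

*If $B\ge C\Lambda$, then $\mathrm{OPT}_B$ satisfies*

$$\mathcal E^{\rm wc}\ge c\min\Big\{\frac1\Lambda,\ \frac1{\eta T}+\frac\eta m+\Big(\frac{mT}N\Big)^2+\frac{T\min\{B,\eta T\}}{N\Lambda^2}\Big\}. \tag{13}$$

*So does PCSPA if, in addition, all channel gains equal one constant and $N\ge C'm^2$, where $C'$ depends on the wireless parameters. The hard instances have dimension $O(N)$.*

The last term of (13) arises as follows. The threshold is a sum over all clients, and it multiplies every uploaded update. Each round therefore writes a statistic of the whole training set into the model. A non-convex loss can amplify a difference of size $e^{-c\eta T}$ to constant size, so it can read about $\min\{B,\eta T\}$ bits of each statistic. The rest of this section proves the theorem.

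### A. Optimization Error

Bounds of the type in this subsection are known for SGD [21]. We derive them for the present rules.

Give every client the loss $\frac12\sin(\gamma w)$ on $\mathbb R$, with $\gamma^2=\min\{1,1/(\eta T)\}$. Under any Bernoulli rule, $\mathbb E|\gamma w_t|\le\gamma^2\eta T/2\le1/2$. Thus $\mathbb E\cos(\gamma w_t)\ge1/2$ and $\mathcal E\ge\gamma^2/16$. This proves the theorem when $\eta T\le C\Lambda$, so assume $\eta T\ge C\Lambda$ from now on.

The remaining instances have gradient norms in $[1,C]$, Hessian norms at most $C$, and $|f|\le C$. Dividing them by a large constant power of two makes them admissible. This changes $\eta$ and $\mathcal E$ by constant factors and $B$ by an additive constant. We therefore work with the unscaled losses and may assume that $\eta$ is below a small constant.

Because $N\ge Cm$, no probability in (4) saturates on these instances, and $\mathrm{OPT}_B$ uses $q_t^n=mG_t^n/\sum_jG_t^j$. Under either rule,

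$$cm/N\le q_t^n\le Cm/N. \tag{14}$$

Under the stated conditions, PCSPA coincides with $\mathrm{OPT}_B$ on these instances. Indeed, while the queues are zero, all $c_t^n$ are equal, and $N\ge C'm^2$ gives $q_t^n(0)\ge m/N$. Hence (2) binds and (7) reduces to (4). Then $P_{\max}q_t^n\le\bar P$ by (14), so the queues stay zero.

Next, give half of the clients the loss $2w-\cos w$ and the others $-2w-\cos w$. By (14), $\hat g_t$ has conditional mean $\sin w_t$, variance of order $1/m$, and fourth central moment $O(1/m^2)$. Taylor's theorem gives

$$\sin^2(w+s)\ge\sin^2w+s\sin2w+(1-3\sin^2w)s^2-s^4.$$

For $s=-\eta\hat g_t$, the conditional mean of $s^4$ is at most half that of $s^2$, because $\eta$ is small. Hence

$$\mathbb E\sin^2w_{t+1}\ge(1-C\eta)\,\mathbb E\sin^2w_t+c\eta^2/m.$$

Since $F'=\sin$, we have $\mathbb EF'(w_t)^2\ge c\eta/m$ for all $t\ge1/\eta$. The two instances together give

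$$\mathcal E^{\rm wc}\ge c\Big(\frac1{\eta T}+\frac\eta m\Big). \tag{15}$$

### B. From a Record to a Test Error

Let $k=N/2$. Clients $n\in[k]$ are *respondents*, with $z_n$ uniform on $\{\pm1\}$. The other $k$ clients are *scribes*, with a deterministic loss. We use the following objects, where $u$ ranges over $\{-1,0,1\}^k$.

- $\phi$ is smooth, odd, and nondecreasing. It equals the identity on $[-4,4]$ and is constant on $[5,\infty)$.
- $\chi$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- The $e_u\in\mathbb R^{O(N)}$ are unit vectors with pairwise inner products at most $1/10$. Normalized random sign vectors show that they exist.
- $\chi_u(y)=\chi\big(8\langle e_u,y\rangle/\sqrt{1+\|y\|^2}-6\big)$. These functions have disjoint supports, since $\|e_u+e_{u'}\|<3/2$. Their gradients and Hessians are bounded by $C$.

A *recorder* consists of functions $\omega_0(x)$ and $\omega_n(x;z_n)$ on $\mathbb R^d$, with values, gradients, and Hessians bounded by $C$. It also specifies closed, possibly empty sets $X_u\subseteq\mathbb R^d$ at pairwise distance at least $\varsigma\in(0,1]$.

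Let $\theta_u$ be the indicator of the $\varsigma/6$-neighborhood of $X_u$, convolved with a smooth product density supported on a cube of half-side $\varsigma/(12\sqrt d)$. Then $\theta_u=1$ near $X_u$, and $\theta_u=0$ at distance $\varsigma/3$ or more from $X_u$. Its gradient and Hessian have norms at most $C/\gamma$, where now $\gamma=(\varsigma/d)^2$.

The model is $w=(b,x,y,v)$ with $b,v\in\mathbb R$. The scribes and the respondents have the losses

$$b+\omega_0(x)-\tfrac12\phi(\|y\|^2)-\gamma\sum_u\theta_u(x)\phi(\langle e_u,y\rangle)-\cos v, \tag{16}$$

$$-b+\omega_n(x;z_n)-\tfrac12\phi(\|y\|^2)+c_*z_n\sin v\sum_uu_n\chi_u(y), \tag{17}$$

respectively. The constant $c_*$ is small enough that the last term of (17) has $y$-gradient of norm at most $1/2$. The terms $\pm b$ cancel in $f$ and keep all gradient norms at least $1$. Since the supports within each sum are disjoint, the bounds required in Section III-A hold.

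These losses have the following *ray property*. Suppose $y=se_u$ with $s\ge0$, and $\theta_{u'}$ vanishes near $x$ for all $u'\ne u$. Then every client's negative $y$-gradient is a nonnegative multiple of $e_u$. For $s\le2$ the multiple is at least $s/2$, and for a scribe it is at least $s/2+\gamma\theta_u(x)$. To see this, note that $-\frac12\phi(\|y\|^2)$ contributes exactly $s$ when $s\le2$. The only possibly negative contribution comes from $\nabla\chi_u$, which is parallel to $e_u$ and vanishes unless $1<s<2$.

**Lemma 2.** *Let $\eta T\ge C\ln(2d/\varsigma)$ and $T_1=\lfloor T/2\rfloor$. Suppose that, with probability at least $1/20$, some $u$ satisfies the following in round $T_1$:*

- *$\langle u,z\rangle\ge\alpha N$, $x\in X_u$, and $y$ is a nonnegative multiple of $e_u$;*
- *no step along a nonnegative combination of $-\nabla\omega_0$ and the $-\nabla\omega_n(\cdot;z_n)$ leaves $X_u$.*

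*Then $\mathcal E^{\rm wc}\ge c\alpha^2$.*

*Proof.* On $X_u$, only the functions $\omega$ move $x$, so $x$ stays there. By the ray property, $y_t=s_te_u$ with $s_t$ nondecreasing.

By (14) and the Paley–Zygmund inequality, at least $cm$ scribes upload in a round with conditional probability at least $c$. While $s_t\le2$, such a round multiplies $s_t+\gamma$ by at least $1+c\eta$. With probability at least $1/2$, at least $cT$ such rounds occur between $T_1$ and $3T/4$. The condition on $\eta T$ then gives $s_t\ge2$, and hence $\chi_u(y_t)=1$, for all $t\ge3T/4$.

At these iterates,

$$\partial_vF=\tfrac12\sin v,\qquad\partial_vf=\tfrac12\sin v+c_*\frac{\langle u,z\rangle}N\cos v.$$

For every value of $v$, it follows that $\|\nabla F\|^2+\|\nabla f\|^2\ge c\alpha^2$. Thus $\mathcal E+\mathcal E_{\rm tr}\ge c\alpha^2$. Finally, $\mathcal E_{\rm tr}\le C\mathcal E^{\rm wc}$ by (8) and (15). □

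### C. Recording the Uploads

We first obtain $\alpha=c\min\{1,mT/N\}$ under either rule.

*Case $mT>N^2$.* Take $\omega_0=0$, $\omega_n=-z_n\phi(x_n)$, and $\varsigma=1/N$. For $u\in\{\pm1\}^k$, let $X_u=\{x:u_nx_n\ge\varsigma\text{ for all }n\}$. The other sets are empty.

The function $\theta_z$ is nondecreasing in each $z_nx_n$. By induction, every $z_nx_n$ is nonnegative and nondecreasing in time, only $\theta_z$ is ever active, and $y$ stays on the ray of $e_z$. By (14) and Chernoff's bound, with probability at least $0.9$ every respondent uploads at least $cmT/N$ times before round $T_1$. Then $z_nx_n\ge\min\{4,c\eta T/N\}\ge\varsigma$ for all $n$. Lemma 2 applies with $\alpha=1/2$.

*Case $mT\le N^2$.* Here $\eta/m\ge N^{-2}$. One coordinate $\kappa$ of $x$ serves as a clock, and the others are *marks*. Set

$$\xi=N^{-2},\quad\mu=N^{-9},\quad\delta=\eta\xi/m\ge N^{-4},\quad M=\lceil mT/16\rceil.$$

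For $0\le i<M$, let $\psi_i(\kappa)$ be a smooth window equal to $1$ for $|\kappa-i\delta|\le\delta/8$ and to $0$ for $|\kappa-i\delta|\ge\delta/4$. Its first two derivatives are $O(\delta^{-2})$, and $\mu\delta^{-2}\le1$. Take

$$\omega_0=-\xi\phi(\kappa),\qquad\omega_n=-\mu z_n\phi(x_n)\sum_{i<M}\psi_i(\kappa).$$

With $\varsigma=N^{-12}$, let $X_u$ consist of the points with $\kappa\ge(M-\frac14)\delta$, with $x_n=0$ when $u_n=0$, and with $u_nx_n\ge\varsigma$ otherwise. On $X_u$ all windows vanish and $\kappa$ can only increase, so no step leaves $X_u$.

Say that the clock is *running* while the number $i$ of scribe uploads so far is below $M$. We claim that $|\kappa-i\delta|\le\delta/8$ and $y=v=0$ up to and including the moment it stops.

Suppose this holds at the start of a round with $i<M$. Then the windows are flat at $\kappa$, and all $\theta_u$ vanish near $x$. All reports lie in $[1,1+3N^{-4}]$, so every nonzero weight is $(1\pm3N^{-4})N/m$. A scribe upload advances $\kappa$ by $(1\pm3N^{-4})\delta$. At most $NT\le N^3$ uploads occur, so the total error is at most $3\delta/N\le\delta/8$. This proves the claim.

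While the clock runs, a client uploads if $U_t^n<0.9m/N$ and only if $U_t^n<1.1m/N$. By Chebyshev's inequality, for every $z$, with probability at least $0.9$ the clock runs for at least $T/16$ rounds and stops by round $T_1$. Also, with probability at least $0.9$, at least $c\min\{mT,N\}$ respondents have $U_t^n<0.9m/N$ for some $t<T/16$.

A respondent that uploads while the clock runs obtains $z_nx_n\ge\eta\mu/(2m)\ge\varsigma$. The others keep $x_n=0$. Lemma 2 now applies with $\alpha=c\min\{1,mT/N\}$. Together with (15), this proves (12) for both rules.

### D. Recording the Threshold

It remains to obtain the last term of (13). We may assume $mT\le N$, since otherwise Section III-C already gives $\mathcal E^{\rm wc}\ge c$.

Keep the clock and the windows. Divide the ticks $0,\dots,M-1$ into $n_b=\lfloor M/m'\rfloor\ge cT/\Lambda$ blocks of $m'=\lceil10m\Lambda\rceil$ consecutive ticks, possibly with some left over. Let $Q$ be the power of two in $(N,2N]$, and for a small constant $c$ set

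$$D=\lfloor c\min\{B,\eta T\}/\Lambda\rfloor\ge1,\qquad n_g=\min\{n_bD,k\}.$$

Form $n_g$ disjoint groups of $\lfloor k/n_g\rfloor$ respondents. Give each group a distinct label $(j,l)$, where $j$ is a block and $l\in[D]$ is a digit position.

For a tick $i$ in block $j$ and a respondent $n$ in group $(j,l)$, define $\vartheta_{i,n}\ge0$ by

$$\sqrt{1+\vartheta_{i,n}^2}=1+Q^{-18-l}\,\mathbf 1\{z_n=1\}. \tag{18}$$

Set $\vartheta_{i,n}=0$ in all other cases. Then $\vartheta_{i,n}\le\mu$. There is now one mark $x_i$ for each tick, and

$$\omega_0=-\xi\phi(\kappa)-\mu\sum_{i<M}\psi_i(\kappa)\phi(x_i),\qquad\omega_n=\sum_{i<M}\psi_i(\kappa)(\kappa-i\delta)\vartheta_{i,n}.$$

The sets $X_u$ defined below again require $\kappa\ge(M-\frac14)\delta$. A respondent upload moves $\kappa$ by at most $2N^{-7}\delta$, so the clock analysis of Section III-C still applies.

Suppose the clock shows a tick $i$ in block $j$. Respondent $n$ has gradient norm $\sqrt{1+\vartheta_{i,n}^2}$. By the choice of $D$, this is a multiple of $2^{-B}$ and is reported exactly. Every scribe reports the same constant $G_0\in[1,2]$, the rounded value of $\sqrt{1+\xi^2+\mu^2}$. The reports therefore sum to $k(G_0+1)+\Sigma_j$, where

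$$\Sigma_j=\sum_{l=1}^DQ^{-18-l}n_{j,l}$$

and $n_{j,l}<Q$ counts the members of group $(j,l)$ with $z_n=1$. For leftover ticks, $\Sigma_j$ is replaced by $0$.

The clock leaves tick $i$ in the first round in which some number $K'\ge1$ of scribes upload. That round sets

$$x_i=\frac{\eta\mu}{NmG_0}\,K'\big(k(G_0+1)+\Sigma_j\big), \tag{19}$$

and this mark never changes again. Marks of skipped ticks stay zero.

Here $K'\le k$, and $\Sigma_j$ is a multiple of $Q^{-18-D}$ in $[0,Q^{-18})$. Distinct pairs $(K',\Sigma_j)$ therefore give values of (19) that differ from each other, and from zero, by at least $\varsigma=Q^{-31-D}$. In particular, one nonzero mark in block $j$ determines all the counts $n_{j,l}$.

Consider the finitely many possible final mark vectors with a nonzero mark in every block. Each determines a vector $u$ by majority vote: $u_n$ is the sign of the sum of the data in the group of $n$, and $u_n=0$ for ties and for ungrouped respondents. Let $X_u$ consist of the mark vectors that give $u$, combined with any $\kappa\ge(M-\frac14)\delta$. These sets are $\varsigma$-separated, and no step leaves them. The choice of $D$ also ensures $\eta T\ge C\ln(2d/\varsigma)$.

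By Chernoff's bound, with probability at least $0.9$ no round has more than $m'$ scribe uploads. Hence, for every $z$, with probability at least $0.8$ the clock stops by round $T_1$ and every block receives a mark. On this event,

$$\langle u,z\rangle=\sum_{\text{groups}}\Big|\sum_{n\in\text{group}}z_n\Big|.$$

With group size $s$, the right side has mean at least $n_g\sqrt{s/3}$ and second moment at most $n_g^2s$. By the Paley–Zygmund inequality, it is at least $c\sqrt{n_gN}$ with probability at least $1/12$. Lemma 2 gives

$$\mathcal E^{\rm wc}\ge\frac{c\,n_g}N\ge c\min\Big\{1,\frac{T\min\{B,\eta T\}}{N\Lambda^2}\Big\}.$$

This completes the proof of Theorem 2. □

**Remark 2.** *While the data are being recorded, all sampling probabilities are within a factor $1\pm O(N^{-4})$ of uniform. The information passes through the aggregation weights.*

## IV. Joint Client Sampling and Power Allocation by Auction

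### A. Algorithm

The multiplier $\nu$ in (7) depends on all $N$ clients. We replace it by a price that depends on at most $m+1$ of them. Client $n$ receives the *bid*

$$b_t^n=A_t^n/(U_t^n)^2-c_t^n. \tag{20}$$

For every $\nu\ge0$, we have $b_t^n>\nu$ exactly when $U_t^n<q_t^n(\nu)$. Ties between positive bids have probability zero and are broken by index.

> **Algorithm 1: PCSPA with an Auction Price**
>
> **Input:** learning rate $\eta$, rounds $T$, budget $m\ge2$, parameters $V,\lambda$.
> **Output:** $\{w_t\}$.
>
> Initialize $w_0$ and $Z_n(0)=0$. For each round $t=0,\dots,T-1$:
> 1. The server broadcasts $w_t$. Each client computes $g_t^n$ and reports $G_t^n$.
> 2. The server computes $P_t^n$, $c_t^n$, and $A_t^n$ from (5), and the bids from (20).
> 3. The clients with the $m$ highest positive bids, or all positive bidders if there are fewer, upload with powers $P_t^n$. Let $a_t^n$ indicate an upload.
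> 4. The price $\nu_t$ is the $(m+1)$-th highest positive bid, or $0$ if there is none.
> 5. The server applies (1) with $W_t^n=a_t^n/q_t^n(\nu_t)$.
> 6. The server sets $Z_n(t+1)=[Z_n(t)+a_t^nP_t^n-\bar P]_+$.

### B. Performance Guarantee

Let $J_t=\sum_n[A_t^n(W_t^n)^2+c_t^na_t^n]$. Under a Bernoulli rule, its conditional mean is the objective in (6).

**Theorem 3.** *Let $m\ge2$ and $\rho_m=1+e\sqrt m/(m-1)\le5$. Under Assumptions 1–3, for any $B$ and any positive channel gains independent of the data and of the $U_t^n$, Algorithm 1 has the following properties.*

*(a) At most $m$ clients upload in each round, and $\hat g_t$ is conditionally unbiased.*

*(b) The conditional mean of $J_t$ is at most $\rho_mJ_t^*$.*

*(c) $\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[a_t^nP_t^n]\le\bar P$ for every $n$.*

*(d) For $\eta\le1$,*

$$\mathcal E\le\frac2{\eta T}+\frac{\rho_m\eta}{VNT}\sum_{t<T}\mathbb EJ_t^*+C\Big[\Big(\frac{mT}N\Big)^2+\frac1N\Big]. \tag{21}$$

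*Proof.* In (a) and (b), condition on the data, the channels, and the past, and drop the index $t$. Clients with $A_n=0$ have zero gradient and never upload, so we omit them.

*(a)* Let $\nu^{-n}$ be the $m$-th highest positive bid among the clients other than $n$, or $0$ if there is none. Client $n$ wins exactly when $U_n<q_n(\nu^{-n})$, and the price is then $\nu^{-n}$. Since $\nu^{-n}$ is independent of $U_n$,

$$\mathbb EW_n=1,\qquad\mathbb EW_n^2=\mathbb E[1/q_n(\nu^{-n})],\qquad\mathbb Ea_n=\mathbb Eq_n(\nu^{-n}). \tag{22}$$

Similarly, two clients both win exactly when both bids exceed the $(m-1)$-th highest positive bid of the rest, or $0$ if there is none. That value is then the price. Hence $\mathbb E[W_nW_{n'}]=1$ for $n\ne n'$.

*(b)* Let $\Phi(\nu)=\sum_n[A_n/q_n(\nu)+c_nq_n(\nu)]$ and $S(\nu)=\sum_nq_n(\nu)$. Each term of $\Phi$ is nondecreasing on $\nu\ge0$. Let $\bar\nu$ be the $m$-th highest positive bid overall, or $0$ if there is none. Since $\nu^{-n}\le\bar\nu$, (22) gives $\mathbb EJ\le\mathbb E\Phi(\bar\nu)$.

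The vector $q(\nu)$ minimizes the objective of (6) plus $\nu\sum_nq_n$ over $[0,1]^N$. Thus $\Phi(0)\le J^*$. Comparing $q(\nu)$ with the optimizer of (6) scaled by $\min\{1,S(\nu)/m\}$ also gives

$$\Phi(\nu)\le\max\{1,m/S(\nu)\}\,J^*.$$

Fix $s\in(0,1)$, and let $\nu'$ be the least $\nu\ge0$ with $S(\nu)\le sm$. If $\bar\nu>0$ and $S(\bar\nu)<sm$, then at least $m$ bids exceed $\nu'$. The number of such bids is a sum of independent indicators with mean at most $sm$. By Chernoff's bound, this has probability at most $(se^{1-s})^m$. Therefore

$$\frac{\mathbb EJ}{J^*}\le1+\int_0^1(se^{1-s})^m\frac{ds}{s^2}\le1+\frac{e^m(m-2)!}{m^{m-1}}\le\rho_m,$$

where we used $m!\le e\sqrt m\,(m/e)^m$.

*(c)* The conditional upload probability is at most $\sqrt{A_t^n/c_t^n}$, where $c_t^n\ge Z_n(t)P_t^n$ and $A_t^n\le V/N$. The conditional mean of $Z_n(t)(a_t^nP_t^n-\bar P)$ is thus at most

$$\sqrt{VP_{\max}Z_n(t)/N}-\bar PZ_n(t)\le VP_{\max}/(4N\bar P).$$

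Hence $\mathbb EZ_n(T)^2=O(T)$. The claim follows from $\sum_{t<T}(a_t^nP_t^n-\bar P)\le Z_n(T)$.

*(d)* The weights are uncorrelated, so by (b) the conditional variance of $\hat g_t$ is at most $\rho_mJ_t^*/(VN)$.

To bound $\Gamma$, condition on the channels. Call a client exposed when it has one of the $m+1$ highest positive bids. Its bid depends only on the current model and its own data, channel, random number, and queue. Removing unexposed clients changes neither the winners nor the price, and removing competitors cannot lower a client's rank. Thus (i) and (ii) of Section II-B hold, with $|I|\le(m+1)T$. Lemma 1 and (8) give (21). □

## V. Comparison of the Sampling Rules

The *sample complexity* of a rule is the least $N_0$ such that, for every $N\ge N_0$, some $\eta\le1$ and $T$ give $\mathcal E^{\rm wc}\le\epsilon^2$.

For the wireless rules, we fix $V$, $\lambda$, $P_{\max}$, and $\bar P$, and assume that $\mathbb E\sqrt{\tau_t^n(P_{\max})}$ is bounded by a constant. This includes static and Rayleigh channels, since $\tau=O(1+1/h)$ at channel gain $h$. The hidden constants for these rules may depend on the wireless parameters. Tildes hide powers of $\log(1/\epsilon)$.

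**Theorem 4.** *Under Assumptions 1–3, let $\epsilon$ be sufficiently small, $1\le m\le\epsilon^{-2}$, and $C\ln(1/\epsilon)\le B\le\infty$. The sample complexities are as follows.*

| Sampling rule | Sample complexity |
|---|---|
| Uniform | $\Theta(\epsilon^{-5})$ |
| $\mathrm{OPT}_B$ | $\tilde\Theta\big(\epsilon^{-5}+\epsilon^{-6}\min\{B,\epsilon^{-2}\}/m\big)$ |
| $\mathrm{OPT}_\infty$ (exact reports) | $\tilde\Theta(\epsilon^{-8}/m)$ |
| PCSPA, exact reports, identical static channels | $\tilde\Omega(\epsilon^{-8}/m)$ |
| Any Bernoulli rule with $\sigma^2=O(1/m)$, and PCSPA | $O(\epsilon^{-8})$ |
| Algorithm 1, $m\ge2$ | $O(\epsilon^{-5})$ |

*Proof.* For the upper bounds, take $\eta$ to be a small constant times $m\epsilon^2$, and $T=\lceil8/(\eta\epsilon^2)\rceil$. If $\sigma^2=O(1/m)$, the first two terms in (8) sum to at most $\epsilon^2/2$. Moreover, $\eta T=O(\epsilon^{-2})$ and $mT=O(\epsilon^{-4})$. Requiring $\Gamma\le\epsilon^2/2$ in Theorems 1 and 3 gives the stated bounds.

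We still need the variance condition for the wireless rules. Substituting $q_n=\min\{m/N,\sqrt{V/(Nc_t^n)}\}$ into (6) gives

$$J_t^*\le VN/m+2\sqrt{V/N}\sum_n\sqrt{c_t^n}.$$

Both algorithms have $\sum_nZ_n(t)\le mTP_{\max}$. For $N\ge mT$, it follows that $\frac1N\sum_n\mathbb E\sqrt{c_t^n}=O(1)$. Both also have conditional variance at most $5J_t^*/(VN)$. Hence $\sigma^2=O(1/m+1/\sqrt N)$, which is $O(1/m)$ once $N\ge m^2$.

For the lower bounds, take an even $N$ between $c\epsilon^{-5}$ and $\epsilon^{-8}$. For small $\epsilon$, the conditions of Theorem 2 hold and $c/\Lambda>\epsilon^2$. Thus $\mathcal E^{\rm wc}\le\epsilon^2$ forces every summand in (12) or (13) to be $O(\epsilon^2)$.

The first two summands give $\eta T\ge c\epsilon^{-2}$ and $mT\ge c\epsilon^{-4}$. The third then requires $N=\Omega(\epsilon^{-5})$. The fourth requires $N=\Omega\big(\epsilon^{-6}\min\{B,\epsilon^{-2}\}/(m\Lambda^2)\big)$. □

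**Remark 3.** *These are complexities of particular rules. With identically distributed clients, one-pass SGD needs $O(\epsilon^{-4})$ samples [22], but its updates are not unbiased for the training loss.*

## VI. Conclusion

We have determined the worst-case sample complexity of uniform and variance-optimal client sampling, the latter up to logarithms, for smooth non-convex FL with bounded gradients, equal data ratios, and one local step. For a fixed upload budget and exact reports, minimizing the variance raises the exponent from $5$ to $8$. The loss comes from the threshold shared by all clients. An auction price removes it while preserving the power allocation rule and, up to a factor $1+O(m^{-1/2})$, the per-round objective.

The hard instances are artificial, use non-identical clients, and depend on the learning rate and the number of rounds. They show that a variance bound alone cannot certify the test performance of uniform sampling, but they do not predict behavior on typical data. It remains open whether random fading, which perturbs the threshold, lowers the sample complexity of the original PCSPA.
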